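# The Arrangement Method Can Need $\Theta(n^{d-1})$ Steps Under the Best Pivot Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koltun's arrangement method seeks a feasible point of a linear program by an improving walk along the bounded edges of the arrangement of its $n$ constraint hyperplanes in $\mathbb{R}^d$. For every fixed $d\ge3$ we construct feasible programs in general position on which, from all but an arbitrarily small constant fraction of the starting vertices, every pivot rule finds a feasible point and takes $\Omega(n^{d-1})$ steps to do so. The exponent is best possible: if an improving walk between two vertices exists, then one with $O(n^{d-1})$ steps exists. When $d$ grows and $n\ge d^4$, the lower bound is $n^{\Omega(d)}$. The construction relies on the fact that the method does not follow unbounded edges.

## 1 Introduction

**Background.** The arrangement method of Koltun [11] looks for a point satisfying $n$ linear inequalities in $\mathbb{R}^d$. It starts at any vertex of the arrangement of the constraint hyperplanes and repeatedly steps to a neighboring vertex of larger value. The value comes from a linear function on the polar of a zonotope, and a pivot rule chooses among the improving neighbors.

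Two features recommend the method. The graph of the arrangement has diameter $O(dn)$, while no polynomial bound is known for graphs of polytopes. The starting vertex can also be drawn at random. The first open problem of [11] asks whether some pivot rule leads from a random vertex to the feasible region in polynomially many steps, or whether lower bounds can be proved for particular rules.

**The best pivot rule.** We prove a lower bound for all rules at once, and show that it is tight in fixed dimension.

First, let $d\ge3$, $0<\delta<1$ and $n\ge 3d^3/\delta$. We construct a feasible program in general position on which, from at least a $1-\delta$ fraction of the starting vertices, every run of the method takes at least
$$\frac n2\left\lfloor\frac{\delta n}{d^3}\right\rfloor^{d-2}$$
steps (Theorem 4.4). All these runs end at a feasible vertex, so the bound does not come from a failure of the method. For fixed $\delta$ it is $n^{\Omega(d)}$ when $d$ grows and $n\ge d^4$. No pivot rule is therefore polynomial from a random start.

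Second, in every program in general position, a shortest improving walk between two vertices has at most $\frac{2}{d-1}\binom n{d-1}$ steps (Theorem 4.5).

For fixed $d\ge3$ the worst-case length of the best successful run is thus $\Theta(n^{d-1})$. A $d$-polytope with $n$ facets has only $O(n^{\lfloor d/2\rfloor})$ vertices [12]. So the *shortest* run of the arrangement method can be asymptotically longer than the *longest* simplex path on any such polytope, already in three dimensions.

The idea is to use a projective chart in which the hyperplane at infinity is an ordinary hyperplane, the *horizon*. An edge that crosses the horizon is a ray of the original arrangement, and the method cannot use it. We lay a long route just below the horizon, so that every edge branching off the route either lowers the value or crosses the horizon. The route runs a counter with $d-2$ digits. For fixed $d$ it has $\Omega(n^{d-2})$ straight segments, and each is crossed by $\Omega(n)$ hyperplanes.

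These results concern the method as specified in [11], which stays in one half of the arrangement polytope. We claim nothing about a variant that may pass through infinity.

**Historical precedents.** Lower bounds for individual simplex rules go back to Klee and Minty [9] (see [1]), and simulating a counter is a standard device in this area [5]. The closest result on arrangements is the $\Omega(n^d)$ bound of Fukuda and Kaluzny [6] for the least-index criss-cross method. Long monotone paths in line arrangements were built by Balogh et al. [3]. These works exhibit one long path, whereas we must exclude all short ones.

Removing edges by sending a hyperplane to infinity is an idea of Klee and Walkup [10]. Bounds that hold for every pivot rule were obtained by Bach et al. [2] for the active-set method with a nonlinear convex objective. Black [4] obtained such bounds for lattice polytopes, measured in the dimension rather than in the number of facets.

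Hazan and Megiddo [7] related the arrangement method to the Phase I simplex method. For the usual Phase I objective, the sum of the violations, no ray is improving, and Kalai's theorem [8] supplies improving paths of quasi-polynomial length. The value used in [11] is a ratio, and it can improve along a ray.

**Organization of this paper.** Section 2 recalls the method and moves infinity to the horizon. Section 3 gives the construction. Section 4 analyzes it and proves the matching upper bound. Section 5 lists open problems.

## 2 Preliminaries

### 2.1 The Method

Consider constraints $\mathbf a_i\xi\le b_i$, for $1\le i\le n$ and $\xi\in\mathbb{R}^d$. They are in *general position* if every $d$ of their hyperplanes meet in exactly one point and no $d+1$ meet. By Lemma 3.1 of [11] and its proof, the value that the method assigns to a vertex $\xi$ is
$$\operatorname{val}(\xi)=\frac{\sum_i(b_i-\mathbf a_i\xi)}{\sum_i|b_i-\mathbf a_i\xi|}.\tag{1}$$
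It is at most $1$, with equality exactly at the feasible points. On an edge both sums are affine, so the value is strictly monotone or constant there.

A *step* follows a bounded edge to a vertex of strictly larger value. A *run* is a sequence of steps that continues until no step is available. Every pivot rule, deterministic or randomized, produces a run.

### 2.2 Moving Infinity to the Horizon

Put $r=d-1$. We work in a second copy of $\mathbb{R}^d$ with points $\mathbf p=(x_0,\dots,x_{r-1},y)$, and call $z=x_0+\dots+x_{r-1}$ the *height*. The *horizon* is a hyperplane $z=\omega$.

Let $g_1,\dots,g_{n-1}$ be affine functions, and let $\Phi=\sum_i\max(g_i,0)$. Consider an edge leaving a vertex in the arrangement of their zero sets. It is *improving* if $\Phi$ initially decreases along it, and *worsening* if $\Phi$ initially increases. It *escapes* if it crosses the horizon at a point of its relative interior.

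**Lemma 2.1.** *Let $V$ be a set of vertices below the horizon, each on exactly $d$ hyperplanes, and let $\mathbf p^*\in V$ satisfy $\Phi(\mathbf p^*)=0$. Suppose that at every other vertex of $V$:*

- *(V1) each edge is worsening, or is improving and escapes, or is improving and ends in $V$;*
- *(V2) some edge is of the third kind.*

*Then there is a program with $n$ constraints in general position, the first $n-1$ corresponding to the $g_i$, with the following property. The vertex corresponding to $\mathbf p^*$ is feasible, and the steps available at the other vertices of $V$ are exactly the edges of the third kind. In particular, every run from $V$ ends at $\mathbf p^*$.*

*Proof.* Take a ball whose interior contains $V$ and the points at which the escaping edges at $V$ cross the horizon. Choose $K>0$ so large that $g_n=-K-\sum_{i<n}g_i$ is negative on the ball. Below the horizon define the projective map
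$$\xi(\mathbf p)=\frac{(x_1,\dots,x_{r-1},y,1)}{\omega-z}.$$
It is injective. The functions $x_1,\dots,x_{r-1},y,1,\omega-z$ form a basis of the affine functions, so there are $\mathbf a_i,b_i$ with $\mathbf a_i\xi(\mathbf p)-b_i=g_i(\mathbf p)/(\omega-z)$. In the part of the ball below the horizon, (1) becomes
$$\operatorname{val}(\xi(\mathbf p))=\frac{K}{K+2\Phi(\mathbf p)}.$$
Thus the value rises along improving edges and falls along worsening ones, and escaping edges become rays. This gives the required steps.

We have used finitely many conditions, all of them open in the coefficients: certain vertices lie on exactly $d$ hyperplanes and strictly on given sides of the others and of the horizon, certain derivatives are nonzero, and certain edges reach the horizon before any further hyperplane. A small perturbation of the $\mathbf a_i,b_i$ preserves them and achieves general position. □

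## 3 The Construction

Fix $d\ge3$ and integers $m\ge3$ and $N\ge d$. We first build a degenerate configuration around a route in the hyperplane $z=0$. We then perturb it by a small parameter $h$.

### 3.1 The Route

A *state* is a vector $\mathbf c=(c_0,\dots,c_{r-1})\in\mathbb{Z}^r$ with coordinate sum $0$. Its *digits* are $c_1,\dots,c_{r-1}$. Its *level* is the largest $k\in\{0,\dots,r-1\}$ with $c_1=\dots=c_k=m$. Define the *moves*
$$\mathbf v_0=\mathbf e_1-\mathbf e_0,\qquad \mathbf v_k=\mathbf e_{k+1}-m\,\mathbf e_k+(m-1)\,\mathbf e_0\quad(1\le k\le r-2),$$
and let $I_k$ be the support of $\mathbf v_k$. Each move has coordinate sum zero and exactly one negative coordinate.

Start from the state $\mathbf c^0$ with all digits $1$. A state of level $k\le r-2$ is followed by $\mathbf c+\mathbf v_k$. The process stops at level $r-1$. To a state of level $k$ we attach a *rest segment* and, if $k\le r-2$, a *move segment*:
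$$R(\mathbf c)=\{(\mathbf c,y):0\le y\le 1\},\qquad M(\mathbf c)=\{(\mathbf c+(1-y)\mathbf v_k,\,y):0\le y\le1\}.$$
The first is traversed with $y$ increasing and the second with $y$ decreasing. The *route* is $R(\mathbf c^0),M(\mathbf c^0),R(\mathbf c^1),\dots,R(\mathbf c^T)$, where $\mathbf c^T$ is the last state. Put
$$\varphi(\mathbf p)=\frac y2+\sum_{i=1}^{r-1}(m+1)^{i-1}x_i .$$

**Lemma 3.1.** *The digits stay in $\{0,\dots,m\}$, and $c_j=0$ with $j\ge1$ holds only immediately after the move $\mathbf v_j$. The function $\varphi$ increases strictly along the route, and $m^{r-1}-1\le T<\infty$.*

*Proof.* The move $\mathbf v_k$ raises the digit $c_{k+1}<m$ by one. If $k\ge1$ it also lowers $c_k$ from $m$ to $0$. The new level is then $k-1$, so the next move raises $c_k$ to $1$.

Each move raises $\varphi(\mathbf c,0)$ by at least $1$. Hence $\varphi$ gains at least $1/2$ on every segment, and the process stops. Finally, $\sum_{i\ge1}m^{i-1}c_i$ gains $1$ under $\mathbf v_0$ and is unchanged by the other moves. Its total gain is $m^{r-1}-1$. □

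A common endpoint of two consecutive segments is a *junction*. The points of $M(\mathbf c)$, and the points of $R(\mathbf c)$ other than $(\mathbf c,0)$, are given the level of $\mathbf c$. Both ends of a move segment thus have the level of its move.

### 3.2 The Tracks

For $k\ge1$ let $\Lambda_k$ be the common zero set of the $k$ functions
$$x_1-m,\ \dots,\ x_{k-1}-m,\ \ x_k-my,\tag{2}$$
and let $\Lambda_0=\mathbb{R}^d$. For $k\ge1$, the segments contained in $\Lambda_k$ are exactly the move segments of level $k$. We introduce two kinds of hyperplanes, called *tracks*.

- A *rest track* is $x_i=a$, where $a$ is a value taken by $c_i$.
- A *move track of level $k$* is
$$x_i=a+(1-y)v_{k,i}+\lambda(\mathbf p),\tag{3}$$
where $i\in I_k$ and $a$ is a value taken by $c_i$ in a state of level $k$.

The *shear* $\lambda$ is chosen separately for each move track. It is zero if $k=0$. Otherwise it is a linear combination of the functions (2), with coefficients of absolute value less than a small constant $\alpha$.

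Each segment lies on $r$ tracks, one for each coordinate $x_i$, which we call its *own* tracks. For $R(\mathbf c)$ they are rest tracks. For $M(\mathbf c)$ they are move tracks for $i\in I_k$ and rest tracks for $i\notin I_k$. A move track is *coarse at* a point $\mathbf q$ of the route if its level is smaller than the level of $\mathbf q$.

**Lemma 3.2.** *For every $\alpha>0$ the shears can be chosen so that:*

1. *no segment is contained in a track other than its own;*
2. *every track through a junction $\mathbf q$ is coarse at $\mathbf q$ or is an own track of one of the two segments that meet there;*
3. *through an interior point $\mathbf q$ of a segment passes at most one track that is neither coarse at $\mathbf q$ nor an own track of the segment.*

*Proof.* Let $E$ consist of the endpoints of all segments, together with the points where a segment meets a flat $\Lambda_j$, or a track with its shear set to zero, without being contained in it. This set is finite.

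Whether a point of $\Lambda_j$ lies on a track of level $j$ does not depend on the shear. A given point outside $\Lambda_j$ is missed for a generic shear. Choosing the shears one at a time, we make each track of level $j$ miss every point outside $\Lambda_j$ that belongs to $E$ or at which an earlier track crosses a segment.

A move segment of level $j$ meets no move tracks of level $j$ except its own. For $j\ge1$, every other segment has an endpoint outside $\Lambda_j$. For rest tracks and tracks of level $0$, claim 1 is seen by comparing slopes. This proves claim 1.

By our choice, if $\mathbf q$ is a junction or lies on two tracks that are not own, then $\mathbf q\in\Lambda_j$ for every move track of level $j$ through $\mathbf q$. It remains to list the incidences of this kind. Let $\mathbf q$ have level $k$, inherited from the state $\mathbf c$.

*Rest tracks.* At a junction they are own tracks of the rest segment. They cross the interior of a segment only if it is a move segment with $k\ge1$. There $x_k$ is an integer at the multiples of $1/m$, and $x_0$ is an integer at the multiples of $1/(m-1)$. These values of $y$ are distinct in $(0,1)$.

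*Tracks of level $k$.* On $M(\mathbf c)$ only its own occur. If $k\ge1$, the interior of $R(\mathbf c)$ misses $\Lambda_k$. If $k=0$, the interior of $R(\mathbf c)$ misses the tracks of level $0$.

*Tracks of level $j>k$, with $\mathbf q\in\Lambda_j$.* Suppose $j\ge k+2$. Then $x_{k+1}=m$, so $\mathbf q$ is the last point of $M(\mathbf c)$. There $y=0$ forces $x_j=0$, contrary to Lemma 3.1. Hence $j=k+1$.

If $k\ge1$ then $x_k=m$, so $\mathbf q\in R(\mathbf c)$. In all, there are two possibilities:

- $\mathbf q\in R(\mathbf c)$ and $y=c_j/m$;
- $k=0$, $\mathbf q\in M(\mathbf c)$ and $y=(c_1+1)/(m+1)$.

In both cases $0<y<1$, so $\mathbf q$ is an interior point, and no rest track crosses the segment there. A track of level $j$ for $x_{j+1}$ could contain $\mathbf q$ only if $y\in\mathbb{Z}$. One for $x_0$ would need $(m-1)y\in\mathbb{Z}$ in the first case and $my\in\mathbb{Z}$ in the second. None of these holds, which leaves only the single track for $x_j$. Claims 2 and 3 follow. □

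### 3.3 The Funnel

Choose an interior point $\mathbf s$ of the first segment that lies only on its own tracks, and let $\ell$ be the line of that segment. The next $N$ hyperplanes will determine most vertices of the arrangement. They will also make every segment long.

**Lemma 3.3.** *There are hyperplanes $\psi_j(\mathbf p-\mathbf s)=\beta_j$, for $1\le j\le N$ and linear $\psi_j$, such that:*

1. *together with the $r$ tracks through $\mathbf s$ they are in general position, $z$ is nonconstant on every line of their arrangement except $\ell$, and every vertex not on $\ell$ has a bounded edge along which $z$ increases;*
2. *each hyperplane $\psi_j(\mathbf p-\mathbf s)=0$ crosses every segment in its interior, and apart from $\mathbf s$ the crossing points are distinct and lie only on own tracks.*

*Proof.* Add the hyperplanes one at a time. Orient $\ell$ by increasing $y$, and the other existing lines by increasing $z$. For small $\kappa>0$, the function $z+\kappa y$ increases along all these lines. Let $\psi_j$ be a sufficiently small generic perturbation of it. Since $z=0$ on the route and $0<y(\mathbf s)<1$, claim 2 holds.

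Choose $\beta_j$ below the values of $\psi_j(\mathbf p-\mathbf s)$ at all existing vertices. General position is preserved. For $j=1$ the only vertex is on $\ell$. For $j>1$ every old line carries an old vertex, so each new vertex has a bounded forward edge on its old line. Old bounded edges are unaffected.

Finally, $z$ is nonconstant on each old two-dimensional flat, since the flat contains a coordinate direction $\mathbf e_i$ or an old line other than $\ell$. So $z$ is nonconstant on the new lines when $\psi_j$ is generic. □

We call the hyperplanes $\psi_j(\mathbf p-\mathbf s)=0$ the unperturbed *funnel hyperplanes*. Choose an interior point $\mathbf t$ of the last segment that lies on none of them and only on own tracks. From now on the route runs from $\mathbf s$ to $\mathbf t$.

Add the two *boundaries* $y=0$ and $y=1$. The region between them is the *slab*. Put $f=z+\varepsilon\varphi$ and add the *target* $f=f(\mathbf t)$. By Lemma 3.1 the target meets the route only at $\mathbf t$.

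To choose $\varepsilon$, consider the finitely many directions determined by $d-1$ independent normals of tracks, boundaries and funnel hyperplanes. Call such a direction *steep* if $z$ is nonconstant along it. Take $\varepsilon>0$ so small that $f$ and $z$ increase together along every steep direction. Take $W>0$ larger than $|df/dy|$ along each of these directions on which $y$ is nonconstant.

### 3.4 The Perturbation

For small $h>0$ we make the following changes.

- A rest track $x_i=a$ with $i\ge1$ and $a<m$ becomes $x_i=a-4h^iy$.
- To the right side of (3) we add
$$h^{k+1}\big((\gamma-\theta)y-\gamma'(1-y)\big).$$
Here $\theta=4$ if $i=k+1$, and $\theta=0$ otherwise. The *gaps* $\gamma,\gamma'\in(1-\alpha,1+\alpha)$ are chosen separately for each track.
- The funnel hyperplanes become $\psi_j(\mathbf p-\mathbf s_h)=h^2\beta_j$. Here $\mathbf s_h$ is the point with $y=y(\mathbf s)$ on all perturbed own tracks of the first segment.

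The horizon is $z=h^r$. The *depth* of a point is $h^r-z$.

Let $L_\sigma$ be the line in which the perturbed own tracks of a segment $\sigma$ meet. If $\sigma$ belongs to a state $\mathbf c$ of level $k$, then in the slab
$$z=-4y\sum_{i\ge1:\ c_i<m}h^i\qquad\text{on a rest line},\tag{4}$$
$$z=-h^{k+1}\Big((4-|I_k|)\,y+|I_k|(1-y)+O(\alpha)+O(h)\Big)\qquad\text{on a move line}.\tag{5}$$
Since $|I_k|\le3$, both lines lie below the horizon in the slab, at depth $O(h^{k+1})$.

Let $\mathbf p^*$ be the point where the last line meets the target. The functions $g_i$ of Lemma 2.1 are
$$f(\mathbf t)-f,\qquad -Wy,\qquad W(y-1),$$
and one function for each track and funnel hyperplane. The latter are signed so that $g_i(\mathbf p^*)\le0$, and are multiplied by a small $\eta>0$. Then $\Phi(\mathbf p^*)=0$.

The parameters are fixed in this order:

1. the constant $\alpha$, depending only on $d$ and $m$;
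2. the shears, the funnel, $\varepsilon$ and $W$;
3. generic gaps;
4. a sufficiently small $h$;
5. a sufficiently small $\eta$.

Asymptotic notation in Sections 3.4, 4.1 and 4.2 refers to $h\to0$, except for $O(\alpha)$.

All vertices considered below, other than $\mathbf p^*$, lie in the slab and have $f<f(\mathbf t)$. By the choice of $\varepsilon$, $W$ and $\eta$, their edges obey the following rule.

> **Edge rule.** An edge that leaves the slab is worsening. Otherwise, an edge on $L_\sigma$ is improving in the direction of the route and worsening in the opposite direction. An edge whose limiting direction is steep is improving if it ascends and worsening if it descends.

## 4 The Length of Improving Walks

### 4.1 Ordinary Vertices

Suppose an unperturbed hyperplane $G$ crosses a segment $\sigma$ at a point $\mathbf q$ of the route. Its perturbation then crosses $L_\sigma$ at a point $\mathbf p_G$ that tends to $\mathbf q$. Several hyperplanes may cross at the same $\mathbf q$, and the gaps serve to separate them.

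**Lemma 4.1.** *For generic gaps the following holds. If $G$ is a move track of level $j$ that is coarse at $\mathbf q$, and $G'$ is another hyperplane crossing $\sigma$ at $\mathbf q$, then $|\mathbf p_G-\mathbf p_{G'}|=\Omega(h^{j+1})$.*

*Proof.* The difference $y(\mathbf p_G)-y(\mathbf p_{G'})$ is a power series in $h$. The gaps $\gamma,\gamma'$ of $G$ affect neither $L_\sigma$ nor $G'$. They enter the coefficient of $h^{j+1}$ through a nonzero multiple of $\gamma y(\mathbf q)-\gamma'(1-y(\mathbf q))$, which is not identically zero. So this coefficient is nonzero for generic gaps. □

Call $\mathbf p_G$ an *ordinary vertex* if it lies in the slab, $\mathbf q\ne\mathbf s,\mathbf t$, and either $\mathbf q$ is interior to $\sigma$ or $G$ is coarse at $\mathbf q$.

**Lemma 4.2.** *An ordinary vertex lies on exactly $d$ hyperplanes. Its forward edge on $L_\sigma$ is improving. Each of its other edges is worsening, or is improving and escapes.*

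*Proof.* Let $\mathbf q$ have level $k$. We first show that the depth of $\mathbf p_G$ is asymptotically smaller than its distance to any hyperplane other than $G$ and the own tracks of $\sigma$. Hyperplanes that miss $\mathbf q$ before the perturbation are at distance $\Omega(1)$. The others cross $\sigma$ transversally, by Lemmas 3.2 and 3.3, so it suffices to measure their distance along $L_\sigma$.

If $G$ is not coarse at $\mathbf q$, then all other hyperplanes crossing at $\mathbf q$ are coarse, by the same two lemmas. By Lemma 4.1 they are at distance $\Omega(h^k)$, while the depth is $O(h^{k+1})$.

If $G$ is coarse and has level $j<k$, the distances are $\Omega(h^{j+1})$. We claim that the depth is $O(h^{j+2})$. This follows from (4) and (5), unless $\sigma$ is a rest segment and $\mathbf q$ is its first point. In that case $L_\sigma$ passes through $\mathbf q$, so $y(\mathbf p_G)=O(h^{j+1})$, and (4) gives depth $h^r+O(h\cdot h^{j+1})=O(h^{j+2})$.

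Thus $\mathbf p_G$ lies on exactly $d$ hyperplanes. Next we show that the $r$ lines through it other than $L_\sigma$ are steep. Let $l_0,\dots,l_{r-1}$ be the affine functions defining the unperturbed own tracks, each written as left side minus right side. Since $z$ vanishes on $\sigma$, we have $z=\sum_i\mu_il_i$. With zero shears every $\mu_i$ equals $1$, so for small $\alpha$ every $\mu_i$ is nonzero. On the line obtained by releasing the $i$-th track, $z=\mu_il_i$ is nonconstant.

The descending edges on these lines are therefore worsening. The ascending ones reach the horizon within a distance proportional to the depth, and hence before any other hyperplane. □

### 4.2 Junctions

At a junction the walk must exchange two or three tracks. Each exchange will raise it slightly, and the horizon leaves room for all of them.

Let $\mathbf q$ be a junction of level $k$. Its *junction hyperplanes* are the boundary through $\mathbf q$ and the perturbed own tracks of the incoming and outgoing segments.

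**Lemma 4.3.** *There is a set $J$ of vertices within distance $O(h^{k+1})$ of $\mathbf q$, all below the horizon and each on exactly $d$ hyperplanes, such that:*

1. *$J$ contains every point of the slab at which the incoming or outgoing line crosses a junction hyperplane;*
2. *every edge at a vertex of $J$ is worsening, or is improving and escapes, or is improving and ends in $J$, except for one forward edge on the outgoing line;*
3. *every vertex of $J$ is the start of that forward edge or of an improving edge ending in $J$.*

*Proof.* By Lemmas 3.2 and 3.3, any other hyperplane either misses $\mathbf q$ before the perturbation or is coarse at $\mathbf q$. In the second case, Lemma 4.1 with $G'$ the boundary shows that it stays at distance $\Omega(h^k)$ from $\mathbf q$. So only the junction hyperplanes matter at the scale $h^{k+1}$.

Translate $\mathbf q$ to the origin, magnify by $h^{-(k+1)}$, and let $h\to0$. The horizon tends to $z=0$. We first examine the limit when all shears are $0$ and all gaps are $1$.

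Let $u$ be the signed distance from the boundary, positive in the slab. A coordinate $x_i$ with $i\notin I_k$ has one track. A coordinate with $i\in I_k$ has an incoming and an outgoing track. At either boundary, the value of $x_i$ on the outgoing track exceeds its value on the incoming track by
$$\Delta_i(u)=1+v_{k,i}\,u .$$
Only one $v_{k,i}$ is negative; call that coordinate the *donor*. Its two tracks cross at some $u^*>0$. Every other $\Delta_i$ is positive for all $u\ge0$.

For $A\subseteq I_k$, let $L_A$ be the line on which the coordinates in $A$ use their outgoing tracks and those in $I_k\setminus A$ use their incoming tracks. Then $L_\emptyset$ is the incoming line and $L_{I_k}$ is the outgoing line. The outgoing line has constant height $z_0\le0$, namely $|I_k|-4$ at the boundary $y=1$ and $0$ at the boundary $y=0$. On $L_A$,
$$z=z_0-\sum_{i\in I_k\setminus A}\Delta_i(u).\tag{6}$$
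No proper nonempty subset of the numbers $v_{k,i}$, $i\in I_k$, sums to zero. Hence $L_A$ is steep unless $A=\emptyset$ or $A=I_k$.

Let $J$ consist of the points of the lines $L_A$ at $u=0$ and $u=u^*$. These are all the vertices with $u\ge0$, and each lies on exactly $d$ hyperplanes. By (6), those not on the outgoing line have height at most $-1$. The edges at $J$ are of four types.

- *Edges parallel to an axis $x_i$.* These are steep, so the descending ones are worsening. An ascending one ends in $J$ if $x_i$ is on its incoming track and $\Delta_i>0$. Otherwise it meets no junction hyperplane.
- *Edges of $L_A$ from $u=0$ toward $u<0$.* These leave the slab and are worsening.
- *Edges of $L_A$ between $u=0$ and $u=u^*$.* These join two vertices of $J$. By the edge rule they are improving in one direction and worsening in the other.
- *Edges of $L_A$ from $u=u^*$ toward larger $u$.* These meet no junction hyperplane. For $A=\emptyset$ the edge points backward and is worsening. For $A=I_k$ it is the exceptional forward edge. For other $A$ it is steep.

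Every ascending steep edge that meets no junction hyperplane escapes. This gives claims 1 and 2 in the limit.

A vertex on the outgoing line has its forward edge. Any other vertex of $J$ has a coordinate on its incoming track with $\Delta_i>0$: at $u=0$ all $\Delta_i$ are positive, and at $u=u^*$ some coordinate other than the donor is still on its incoming track. Raising that coordinate is an improving edge that ends in $J$. This gives claim 3.

It remains to return from the limit. The vertices of $J$ are simple, and steepness is an open condition. The edges joining vertices of $J$, and the ascending rays up to height $1$, are compact segments that meet no further hyperplane. The remaining crossings on the incoming and outgoing lines have $u<0$. All this persists for shears and gaps within a sufficiently small $\alpha$ of the values used, and then for small $h$. The vertices of $J$ off the outgoing line stay below the horizon because their limiting heights are negative. Those on it stay below by (4) and (5). □

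### 4.3 The Lower Bound

**Theorem 4.4.** *Let $d\ge3$, $0<\delta<1$ and $n\ge3d^3/\delta$. There is a feasible program with $n$ constraints in $\mathbb{R}^d$, in general position, with the following property. From at least a $1-\delta$ fraction of the $\binom nd$ vertices, every run of the arrangement method ends at a feasible vertex and has at least*
$$\frac n2\left\lfloor\frac{\delta n}{d^3}\right\rfloor^{d-2}$$
*steps.*

*Proof.* Take $m=\lfloor\delta n/d^3\rfloor\ge3$. There are at most $2(r-1)m+r$ rest tracks, and at most $rm+2$ move tracks of each of the $r-1$ levels. With the two boundaries, the target and the extra constraint of Lemma 2.1, this makes at most
$$(r-1)(r+2)m+3r+2\le d^2m$$
hyperplanes. Let the remaining $N\ge n-d^2m\ge n/2$ be funnel hyperplanes.

Call the vertices determined by the perturbed funnel hyperplanes and the own tracks of the first segment *funnel vertices*. After translation and magnification by $h^{-2}$, their arrangement tends to that of Lemma 3.3. They therefore lie within $O(h^2)$ of $\mathbf s_h$, which has depth $\Theta(h)$ by (4). All other hyperplanes are at distance $\Omega(1)$.

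Every line of this small arrangement, except the first rest line, is steep. Its ascending rays thus escape. By Lemma 3.3, every funnel vertex off the first rest line has an improving edge to another funnel vertex, and those on the line have their forward edges. The only improving edge that leaves the funnel without escaping is the forward edge at the last funnel vertex of the first rest line.

Let $V$ consist of the funnel vertices, the ordinary vertices, the sets $J$ of all junctions, and $\mathbf p^*$. By Lemmas 3.2 and 4.3, $V$ contains every vertex that the lines $L_\sigma$ meet between the funnel and $\mathbf p^*$. Each forward edge therefore ends in $V$. The preceding paragraph and Lemmas 4.2 and 4.3 verify (V1) and (V2), so Lemma 2.1 yields a program in which every run from $V$ ends at the feasible vertex $\mathbf p^*$.

The funnel, each set $J$ and each ordinary vertex can be left by only one step, which goes forward along the route. Hence a run from a funnel vertex visits every ordinary vertex. Apart from the first and last segments, the route has $2T-1\ge m^{d-2}$ segments. Each carries $N$ ordinary vertices on funnel hyperplanes. The run thus has at least $Nm^{d-2}$ steps.

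Finally, a uniformly random vertex is a uniformly random set of $d$ hyperplanes. It contains a hyperplane outside the funnel with probability at most $d\cdot d^2m/n\le\delta$. Otherwise it is a funnel vertex. □

### 4.4 The Upper Bound

**Theorem 4.5.** *Let $d\ge2$, and consider a program with $n>d$ constraints in general position. If a sequence of steps leads from one vertex to another, then a shortest such sequence has at most $\frac2{d-1}\binom n{d-1}$ steps.*

*Proof.* We use two facts about a line $\ell$ of the arrangement.

First, the segment between two vertices of $\ell$ is strictly shorter than any path between them that leaves $\ell$. Indeed, each edge of a path enters exactly one new hyperplane. The hyperplanes entered by the segment miss the first vertex, and either separate the two vertices or contain the second. Every path must enter all of them. A path that leaves $\ell$ must in addition re-enter a hyperplane containing $\ell$.

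Second, the map $\xi\mapsto(\xi,1)/\sum_i|b_i-\mathbf a_i\xi|$ sends $\ell$ onto an open half of the boundary of a centrally symmetric convex polygon, and it turns the value into a linear function. So either the value is constant on $\ell$, or the vertices of $\ell$ are covered by at most two intervals on each of which it is strictly monotone. Call these intervals *pieces*. A line of constant value counts as one piece.

Let $\xi_0,\dots,\xi_L$ be a shortest sequence of steps. Suppose $\xi_i$ and $\xi_j$, with $i<j$, lie in a common piece. The value is not constant on this piece, so the segment from $\xi_i$ to $\xi_j$ is itself a sequence of steps. By the first fact, $\xi_i,\dots,\xi_j$ all lie on its line.

For each $j\ge1$, exactly $d-1$ lines through $\xi_j$ miss $\xi_{j-1}$. On each of them, a piece containing $\xi_j$ therefore contains no earlier vertex of the sequence. This gives $(d-1)L$ distinct pieces, out of at most $2\binom n{d-1}$. □

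**Corollary 4.6.** *Fix $d\ge3$. Over all programs with $n$ constraints in general position, and all vertices from which some run reaches a feasible vertex, the maximum length of a shortest such run is $\Theta(n^{d-1})$.*

## 5 Open problems

1. **Passing through infinity.** Suppose the method may use every edge of the arrangement polytope. The escaping edges then become available, and Theorem 4.4 no longer applies. What is the worst-case length of the best run of this variant in fixed dimension?
2. **Few constraints.** Theorem 4.4 requires $n\ge3d^3/\delta$. Is there a lower bound of $2^{\Omega(d)}$ for every pivot rule, from most starting vertices, when $n=O(d)$?
3. **The size of the coefficients.** Our programs use several widely separated scales, and we have not bounded their encoding length. How long can the best run be when the constraint normals are unit vectors and the coefficients have few bits?

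## References

[1] N. Amenta and G. M. Ziegler. Deformed products and maximal shadows of polytopes. In *Advances in Discrete and Computational Geometry*, Contemporary Mathematics 223, pages 57–90. AMS, 1999.

[2] E. Bach, Y. Disser, S. Huiberts, and N. Mosis. An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648, 2025.

[3] J. Balogh, O. Regev, C. Smyth, W. Steiger, and M. Szegedy. Long monotone paths in line arrangements. *Discrete & Computational Geometry*, 32:167–176, 2004.

[4] A. E. Black. Monotone diameters of lattice polytopes. arXiv:2609.08647, 2026.

[5] O. Friedmann, T. D. Hansen, and U. Zwick. Subexponential lower bounds for randomized pivoting rules for the simplex algorithm. In *Proc. 43rd ACM Symposium on Theory of Computing*, pages 283–292, 2011.

[6] K. Fukuda and B. Kaluzny. The criss-cross method can take $\Omega(n^d)$ pivots. In *Proc. 20th ACM Symposium on Computational Geometry*, pages 401–408, 2004.

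[7] E. Hazan and N. Megiddo. The "arrangement method" for linear programming is equivalent to the phase-one method. IBM Research Report RJ10414, 2007.

[8] G. Kalai. Upper bounds for the diameter and height of graphs of convex polyhedra. *Discrete & Computational Geometry*, 8:363–372, 1992.

[9] V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, pages 159–175. Academic Press, 1972.

[10] V. Klee and D. W. Walkup. The $d$-step conjecture for polyhedra of dimension $d<6$. *Acta Mathematica*, 117:53–78, 1967.

[11] V. Koltun. The arrangement method for linear programming. Manuscript, Stanford University, 2005.

[12] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17:179–184, 1970.
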